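\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{Tight Iteration Complexity of the Entropic Primal-Dual Algorithm\\ for Semi-Infinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case iteration complexity of the primal-dual
algorithm of Wei, Haskell, and Zhao for convex semi-infinite programming.
They bound the error of the averaged iterate, and they observe numerically
that the last iterate converges faster. We work under their assumptions,
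with normalized constants and the unit ball of $\R^{d}$ as index set. The
primal and dual updates share step lengths that are fixed in advance. For
accuracy $\epsilon\le c/d^{2}$ we prove three bounds, each tight up to a
universal constant. With the best constant step length, the averaged iterate
needs $\Theta(d\log(1/\epsilon)/\epsilon^{2})$ iterations, and the last iterate
needs $\Theta(d^{2}\log^{2}(1/\epsilon)/\epsilon^{5})$. With the best varying
step lengths and regularization parameters, and no restriction on the number
of decision variables, the last iterate needs
$\Theta(d^{2}\log^{4}(1/\epsilon)/\epsilon^{4})$. The lower bounds also hold
for the Monte Carlo version of the algorithm, whatever its sample size.
\end{abstract}

\section{Introduction}

In semi-infinite programming (SIP), a finite-dimensional decision must satisfy
one constraint for each point of an infinite index set; see \cite{HK} for a
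survey. The Lagrange multiplier is then a measure on the index set. Wei,
Haskell, and Zhao \cite{WHZ} solve convex SIP by combining projected gradient
steps in the decision with regularized entropic steps in this measure. For a
$d$-dimensional index set, their analysis gives accuracy $\epsilon$ for the
average of the iterates after roughly $d\log(1/\epsilon)/\epsilon^{2}$
iterations.

Their paper suggests two possible improvements. First, the factor
$d\log(1/\epsilon)$ enters through a regularization introduced for technical
reasons, so one may hope to tune it away. Second, in their experiment the last
iterate approaches the optimal value much sooner than the average
\cite[Section 7]{WHZ}, although no guarantee is given for it. We settle both
questions in the worst case. The factor cannot be removed with a constant
step length. The last iterate does admit a uniform guarantee, but for fixed
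$d$ and up to logarithms, its best rate after $K$ iterations is $K^{-1/5}$ with
a constant step length and $K^{-1/4}$ with an arbitrary schedule.

\subsection{Related Work}

\textit{First-order methods for SIP}: The closest work is \cite{WHZ}, from
which we take the algorithm, the closed form of its dual update, and a Pinsker
inequality. Averaged primal-dual subgradient methods in finite dimension are
analyzed in \cite{NO}. A primal method with constraint sampling appears in
\cite{WHZ2}, and methods that take ascent steps in the index are developed in
\cite{YLY,TB}. We know of no earlier lower bound or last-iterate rate for the
algorithm of \cite{WHZ}.

\textit{Exponential weights on a continuum}: The dual update is a discounted
form of the method studied in \cite{MM}, whose regret bound has a similar
logarithmic factor. A different online algorithm avoids the logarithm of the
horizon \cite{TN}. A regret lower bound would not answer our first question,
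because here the rewards are generated by the primal iterates of one fixed
problem.

\textit{Last iterates of subgradient methods}: In convex minimization, the
last iterate loses only a logarithmic factor under standard step lengths
\cite{SZ}. This loss is attained \cite{HLPR}, and suitable schedules remove it
\cite{JNN,ZG}. We show that for the present algorithm the loss is polynomial
under every schedule. We borrow two ideas from this literature. The objective
in Lemma \ref{lem:driver3} extends the maximum of affine functions in
\cite{HLPR}, and our upper bound compares the iterates with a moving average,
as in \cite{ZG}.

\textit{Last iterates in games}: Without regularization, multiplicative
weights can move away from equilibrium \cite{BP}. Long memory is identified in
\cite{Cai} as a cause of slow last-iterate convergence for optimistic methods;
see also \cite{Laz}. Our examples use long memory too, which in SIP is forced
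by the small volume of the violated indices. For constrained Markov decision
processes, a primal-dual method regularized in both variables has a
last-iterate bound of $\tilde{\mathcal{O}}(\epsilon^{-6})$ iterations
\cite{DWZR}. The algorithm of \cite{WHZ} regularizes only the dual variable.

\subsection{Contributions}

The following results hold for the normalized class of Section
\ref{sec:prelim}, which, as in \cite{WHZ}, places no bound on curvature. Step
lengths are common to both updates and do not depend on the instance.
\begin{enumerate}
\item We prove lower bounds for all sufficiently small $\epsilon$ and every
choice of regularization parameters. With a constant step length, the average
needs $\Omega(d\log(1/\epsilon)/\epsilon^{2})$ iterations and the last iterate
needs $\Omega(d^{2}\log^{2}(1/\epsilon)/\epsilon^{5})$, already with two
decision variables. With arbitrary step lengths, the last iterate needs
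$\Omega(d^{2}\log^{4}(1/\epsilon)/\epsilon^{4})$ iterations; here the number of
variables grows with the number of iterations.
\item We bound the error of the last iterate for nonincreasing step lengths,
using a potential function that needs no strong convexity in the decision. For
$\epsilon\le c/d^{2}$, this bound and the known analysis of the average match
all three lower bounds, including the powers of $d$ and $\log(1/\epsilon)$.
\item We extend the lower bounds to Monte Carlo integration with any sample
size, and the upper bounds to sample sizes exponential in $d$. We also show
that exponentially many samples are necessary.
\end{enumerate}

Sections \ref{sec:prelim} and \ref{sec:alg} describe the problem class and the
algorithm. The main results are proved in Sections \ref{sec:main} and
\ref{sec:mc}, using lemmas that are collected in Section \ref{sec:proofs}.
Section \ref{sec:conclusion} concludes.

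\section{Preliminaries}\label{sec:prelim}

We use the assumptions of \cite{WHZ} with their constants fixed:
\begin{description}
\item[A1] $\X\subset\R^{m}$ is convex and compact, with diameter at most $2$;
\item[A2] $f:\R^{m}\to\R$ is convex, $1$-Lipschitz, and continuously
differentiable;
\item[A3] $\Xi$ is the closed Euclidean unit ball of $\R^{d}$;
\item[A4] $g:\R^{m}\times\Xi\to\R$ is continuous, and each $g(\cdot,\xi)$ is
convex, $1$-Lipschitz, and continuously differentiable;
\item[A5] for each $x\in\X$, $g(x,\cdot)$ is $1$-Lipschitz and
$|g(x,\cdot)|\le2$.
\end{description}
The problem is
\[
\mathbb{P}:\quad f^{*}\triangleq\min_{x\in\X}\{f(x):g(x,\xi)\le0,\ \forall\xi\in\Xi\}.
\]

\begin{assumption}\label{as:slater}
There are $\tilde{x}\in\X$ and $\alpha>0$ with $g(\tilde{x},\cdot)\le-\alpha$
and $f(\tilde{x})-f^{*}\le\alpha$.
\end{assumption}

This is the Slater condition, scaled so that the bound of
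\cite[Theorem 3.1]{WHZ} on the mass of an optimal multiplier is at most one.
An \emph{instance} is a problem satisfying \textbf{A1}--\textbf{A5} and
Assumption \ref{as:slater}, in any dimension $m$, together with a starting
point $x_{0}\in\X$. We write $x^{*}$ for an optimal solution, and we measure the
optimality gap and the constraint violation together by
\[
\err(x)\triangleq\max\Big\{f(x)-f^{*},\ \max_{\xi\in\Xi}g(x,\xi)\Big\}.
\]

\begin{center}
\begin{tabular}{l}
\hline
Key notation\\
\hline
$\|\cdot\|$ is the Euclidean norm, and $\Pi_{\X}$ is the projection onto $\X$\\
$\mathbb{B}_{r}(\xi)$ is the set of points of $\Xi$ within distance $r$ of $\xi$\\
$\|\cdot\|_{TV}$ is the total variation norm, and $t_{+}=\max\{t,0\}$\\
$c,C$ are positive universal constants that may change from line to line\\
$a\asymp b$ means $cb\le a\le Cb$\\
\hline
\end{tabular}
\end{center}

\section{The Primal-Dual Algorithm}\label{sec:alg}

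Fix a reference probability measure $\mu$ on $\Xi$; in \cite{WHZ} it is
uniform. Let $\V$ be the set of nonnegative measures of mass at most $2$ that
have a bounded density with respect to $\mu$. For $\Lambda\ll\Gamma$, the prox
function is
\[
B(\Lambda,\Gamma)\triangleq\int\log\frac{d\Lambda}{d\Gamma}\,d\Lambda-\Lambda(\Xi)+\Gamma(\Xi).
\]
By \cite[Theorem 3.4(v)]{WHZ}, measures of mass at most $2$ satisfy
\begin{equation}\label{eq:pinsker}
B(\Lambda,\Gamma)\ge\tfrac14\|\Lambda-\Gamma\|_{TV}^{2}.
\end{equation}
The Lagrangian and its regularization are
\[
L(x,\Lambda)\triangleq f(x)+\int g(x,\xi)\,\Lambda(d\xi),\qquad
L_{\kappa}(x,\Lambda)\triangleq L(x,\Lambda)-\kappa B(\Lambda,\mu).
\]

A \emph{schedule} of length $K$ consists of step lengths $\gamma_{k}>0$ and
regularization parameters $\kappa_{k}\ge0$ for $0\le k<K$. The algorithm starts
from $x_{0}$ and $\Lambda_{0}=\mu$. With $\lambda_{k}=d\Lambda_{k}/d\mu$, it
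computes
\begin{align}
x_{k+1}&=\Pi_{\X}\big(x_{k}-\gamma_{k}\nabla_{x}L(x_{k},\Lambda_{k})\big),\label{eq:primal}\\
\log\lambda_{k+1}(\xi)&=\frac{\log\lambda_{k}(\xi)+\gamma_{k}g(x_{k},\xi)}{1+\gamma_{k}\kappa_{k}}-c_{k},\label{eq:dual}
\end{align}
where $c_{k}$ is the least nonnegative number for which
$\Lambda_{k+1}(\Xi)\le2$. For uniform $\mu$ and constant parameters, this is
Algorithm 1 of \cite{WHZ} with exact gradients, $\rho_{0}=1$, and
$\bar{\rho}=2$; see \cite[Theorem 4.1]{WHZ}.

We consider the outputs $\bar{x}_{K}\triangleq K^{-1}\sum_{k<K}x_{k}$ and
$x_{K}$. It is convenient to regard step $k$ as lasting for time $\gamma_{k}$.
The remaining time and the total time are
\[
T_{k}\triangleq\sum_{j=k}^{K-1}\gamma_{j},\qquad T\triangleq T_{0}.
\]

\begin{defn}
A schedule makes an output \emph{$\epsilon$-accurate} if that output has
$\err\le\epsilon$ on every instance. For uniform $\mu$, we let
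\begin{itemize}
\item $K_{\rm avg}(d,\epsilon)$ be the least length of a schedule with constant
$\gamma_{k}$ that makes $\bar{x}_{K}$ $\epsilon$-accurate;
\item $K_{\rm last}(d,\epsilon)$ be the least length of a schedule with constant
$\gamma_{k}$ that makes $x_{K}$ $\epsilon$-accurate;
\item $K_{\rm last}^{*}(d,\epsilon)$ be the least length of any schedule that
makes $x_{K}$ $\epsilon$-accurate.
\end{itemize}
\end{defn}

The schedules may depend on $d$ and $\epsilon$, and the $\kappa_{k}$ are
unrestricted in all three definitions.

\section{Iteration Complexity}\label{sec:main}

\subsection{Lower Bounds}

We first describe the mechanism. A violation of size $\epsilon$ may be confined
to indices of measure about $\epsilon^{d}$. To notice it, the dual variable
must accumulate constraint values over a time of about
$M\approx d\log(1/\epsilon)/\epsilon$. It then remembers slack for equally long,
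so it ignores for a time of order $M$ a constraint that has only recently
become violated. The primal iterate must therefore finish with speed
$\mathcal{O}(\epsilon/M)$. A linear objective sustains a speed of order $1/T$,
which forces $T$ to be large. An objective with sharp bends turns the
oscillation of individual steps into steady motion, which forces the steps to
be small.

For $0<\epsilon\le10^{-5}$, we define
\begin{equation}\label{eq:constants}
\delta\triangleq4\epsilon,\qquad M\triangleq\frac{d\log(1/\delta)}{\delta},\qquad
H\triangleq\frac{M}{10},\qquad A\triangleq\frac{32\delta}{H},\qquad
U\triangleq\frac{1}{2A}.
\end{equation}
Here $H$ is the length of the final time window and $A$ is the critical speed.
Note that $A\le\delta$ and $U/H=1/(64\delta)>1$.

\begin{thm}\label{thm:lower}
Let $d\ge1$ and $0<\epsilon\le10^{-5}$, and let $\mu$ be any probability measure
on $\Xi$.

(i) If a schedule with constant step length makes $\bar{x}_{K}$
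$\epsilon$-accurate, then $K\ge c\,d\log(1/\epsilon)/\epsilon^{2}$.

(ii) If a schedule with constant step length makes $x_{K}$
$\epsilon$-accurate, then $K\ge c\,d^{2}\log^{2}(1/\epsilon)/\epsilon^{5}$.

(iii) If any schedule makes $x_{K}$ $\epsilon$-accurate, then
$K\ge c\,d^{2}\log^{4}(1/\epsilon)/\epsilon^{4}$.

The three parts use only instances with $m=1$, $m\le2$, and $m\le2K$,
respectively.
\end{thm}

\begin{proof}
(i) Lemma \ref{lem:bump} (which hides a violation on a small set of indices)
gives $\gamma K>M$. Lemma \ref{lem:twocycle} gives $\gamma\le8\epsilon$. Hence
$K>M/(8\epsilon)$.

For the other two parts, Lemma \ref{lem:overshoot} shows that no \emph{driver}
exists for the schedule. A driver is an objective that moves the iterate at
speed $A$ during the last $H$ units of time (Definition \ref{def:driver}).
Lemma \ref{lem:driver1} constructs one if $T\le U$, so we have $T>U$.

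(ii) Lemma \ref{lem:driver2} constructs a driver if
$\min\{\gamma,1\}\ge16A^{2}H$. Since $16A^{2}H=512\delta A<1$, we must have
$\gamma<16A^{2}H$. Therefore
\[
K=\frac{T}{\gamma}>\frac{1}{32A^{3}H}=\frac{H^{2}}{32^{4}\delta^{3}}
=\frac{d^{2}\log^{2}(1/\delta)}{100\cdot32^{4}\,\delta^{5}}.
\]

(iii) Define
\begin{equation}\label{eq:clamp}
S_{k}\triangleq\min\{U,\max\{H,T_{k}\}\},\qquad a_{k}\triangleq1-S_{k+1}/S_{k},
\end{equation}
so that $S_{0}=U$ and $S_{K}=H$. Lemma \ref{lem:driver3} constructs a driver if
the vector $a=(a_{0},\dots,a_{K-1})$ has norm at least $10A$. Thus
$\|a\|<10A\le1/2$, and
\[
\log\frac{1}{64\delta}=\log\frac{U}{H}=-\sum_{k<K}\log(1-a_{k})\le2\sum_{k<K}a_{k}\le20A\sqrt{K}.
\]
The left side is at least $\frac12\log(1/\delta)$, and
$A=320\delta^{2}/(d\log(1/\delta))$. Solving for $K$ proves the claim.
\end{proof}

\subsection{An Error Bound for the Last Iterate}

The next theorem shows that the effects described above are the only obstacles
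to last-iterate accuracy. It uses the following condition on the reference
measure and the regularization.

\begin{assumption}\label{as:cover}
There are $\tau\in(0,1]$ and $\ell\ge1$ such that
$\mu(\mathbb{B}_{\tau}(\xi))\ge e^{-\ell}$ for all $\xi\in\Xi$, and
$\kappa_{k}=\kappa\triangleq\tau/\ell$ for all $k$.
\end{assumption}

\begin{thm}\label{thm:upper}
Suppose that Assumption \ref{as:cover} holds, that
$1\ge\gamma_{0}\ge\dots\ge\gamma_{K-1}$, and that $\kappa T\ge8\ell$. Then, on
every instance,
\[
\err(x_{K})\le5\tau+CE,\qquad\text{where}\quad
E^{2}\triangleq\frac{1}{(\kappa T)^{2}}+\sum_{k=0}^{K-1}\frac{\gamma_{k}^{2}}{(1+\kappa T_{k+1})^{2}}.
\]
\end{thm}

For the proof we introduce the exact penalty, its regularization, and the value
of the $k$th dual step:
\begin{gather*}
P(x)\triangleq f(x)+2\Big(\max_{\xi\in\Xi}g(x,\xi)\Big)_{+},\qquad
F(x)\triangleq\sup_{\Lambda\in\V}L_{\kappa}(x,\Lambda),\\
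r_{k}\triangleq L_{\kappa}(x_{k},\Lambda_{k+1})-B(\Lambda_{k+1},\Lambda_{k})/\gamma_{k}.
\end{gather*}

\begin{defn}
Let $h>0$. A pair $(y,R)\in\X\times\R$ is an \emph{$h$-certificate at step $k$}
if
\[
L_{\kappa}(y,\Lambda)+B(\Lambda,\Lambda_{k})/h\le R,\qquad\forall\Lambda\in\V.
\]
\end{defn}

A certificate satisfies $F(y)\le R$, and it remains a certificate when $h$ is
increased.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\err\le2$ on $\X$, we may assume $E\le1$. Set
\[
t_{k}\triangleq T_{k}+5/\kappa,\qquad h_{k}\triangleq t_{k}/2-\gamma_{k},\qquad
\theta_{k}\triangleq\frac{\gamma_{k}}{h_{k}+\gamma_{k}}=\frac{2\gamma_{k}}{t_{k}}.
\]
Because $\gamma_{k}\le1\le1/\kappa$, we have $h_{k}\ge3/(2\kappa)$. Also
$t_{k}\le2T$.

\emph{Step 1: a sequence of certificates.} Let $n$ be the first index with
$T-T_{n}\ge T/4$, and let $G\triangleq\sum_{k<n}\gamma_{k}^{2}$. Then
$T_{n}\ge3T/4-1>0$, so $n<K$, $t_{n}\ge3T/4$, and $h_{n}\ge3T/8+1/\kappa$. By
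Lemma \ref{lem:warm} there is an $h_{n}$-certificate $(y_{n},R_{n})$ at step $n$
with
\begin{equation}\label{eq:warm}
R_{n}-F(z)\le108(1+G)/T,\qquad\forall z\in\X.
\end{equation}
For $n\le k<K$, define
\[
y_{k+1}\triangleq(1-\theta_{k})y_{k}+\theta_{k}x_{k},\qquad
R_{k+1}\triangleq(1-\theta_{k})R_{k}+\theta_{k}r_{k}.
\]
If $k+1<K$, monotonicity of the steps gives
\[
h_{k+1}(1+\gamma_{k}\kappa)\ge h_{k+1}+\tfrac32\gamma_{k}
=\tfrac12t_{k}+\gamma_{k}-\gamma_{k+1}\ge h_{k}+\gamma_{k}.
\]
By Lemma \ref{lem:cert} (which propagates certificates), $(y_{k},R_{k})$ is an
$h_{k}$-certificate at step $k$ for $n\le k<K$, and $(y_{K},R_{K})$ is a
certificate at step $K$. In particular, $F(y_{k})\le R_{k}$ for $n\le k\le K$.

\emph{Step 2: the potential.} For $z\in\X$, define
\[
\Phi_{k}(z)\triangleq\langle x_{k}-y_{k},\,x_{k}-z\rangle+t_{k}\big(R_{k}-F(z)\big).
\]
Apply inequality (\ref{eq:P}) of Lemma \ref{lem:onestep} at $z$ and at
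$y_{k+1}$, and add the results. Using
$2\langle x-y,x-z\rangle=\|x-y\|^{2}+\|x-z\|^{2}-\|y-z\|^{2}$ and
$F(y_{k+1})\le R_{k+1}$, we obtain
\[
\langle x_{k+1}-y_{k+1},x_{k+1}-z\rangle\le\langle x_{k}-y_{k+1},x_{k}-z\rangle
+\gamma_{k}\big(R_{k+1}+F(z)-2r_{k}\big)+18\gamma_{k}^{2}.
\]
Here $x_{k}-y_{k+1}=(1-\theta_{k})(x_{k}-y_{k})$. Since
$t_{k+1}=t_{k}-\gamma_{k}$ and $t_{k}\theta_{k}=2\gamma_{k}$,
\begin{align*}
t_{k+1}\big(R_{k+1}-F(z)\big)+\gamma_{k}\big(R_{k+1}+F(z)-2r_{k}\big)
&=t_{k}\big(R_{k+1}-F(z)\big)-2\gamma_{k}\big(r_{k}-F(z)\big)\\
&=(1-\theta_{k})\,t_{k}\big(R_{k}-F(z)\big).
\end{align*}
Consequently,
\[
\Phi_{k+1}(z)\le(1-\theta_{k})\Phi_{k}(z)+18\gamma_{k}^{2}.
\]
We have $0\le1-\theta_{k}\le(t_{k+1}/t_{k})^{2}$, and (\ref{eq:warm}) gives
$\Phi_{n}(z)\le220(1+G)$. Unrolling the recursion yields
\begin{equation}\label{eq:potential}
\Phi_{K}(z)\le t_{K}^{2}\bigg(\frac{220(1+G)}{t_{n}^{2}}+18\sum_{k=n}^{K-1}\frac{\gamma_{k}^{2}}{t_{k+1}^{2}}\bigg)\le CE^{2}.
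\end{equation}
The last inequality uses $t_{K}=5/\kappa$ and
$t_{n}\ge3T/4\ge3t_{k+1}/8$ for all $k$.

\emph{Step 3: two choices of $z$.} The pairs $(y_{k},R_{k})$ do not depend on
$z$, so we may take $z=y_{K}$ in (\ref{eq:potential}). Since
$R_{K}\ge F(y_{K})$, this gives $\|x_{K}-y_{K}\|\le CE$. Next take $z=x^{*}$.
Since $F(x^{*})\le f^{*}$ and $t_{K}\ge1$,
\[
F(y_{K})-f^{*}\le R_{K}-F(x^{*})\le CE^{2}+2\|x_{K}-y_{K}\|\le CE.
\]
Finally, $P$ is $3$-Lipschitz, and Lemma \ref{lem:penalty} gives
\[
\err(x_{K})\le P(x_{K})-f^{*}\le3\|x_{K}-y_{K}\|+5\tau+F(y_{K})-f^{*}\le5\tau+CE.\qedhere
\]
\end{proof}

\subsection{Matching Bounds}

\begin{thm}\label{thm:main}
There is a universal $c_{0}>0$ such that, for all $d\ge1$ and
$0<\epsilon\le c_{0}/d^{2}$,
\[
K_{\rm avg}(d,\epsilon)\asymp\frac{d\log(1/\epsilon)}{\epsilon^{2}},\qquad
K_{\rm last}(d,\epsilon)\asymp\frac{d^{2}\log^{2}(1/\epsilon)}{\epsilon^{5}},\qquad
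K_{\rm last}^{*}(d,\epsilon)\asymp\frac{d^{2}\log^{4}(1/\epsilon)}{\epsilon^{4}}.
\]
All three orders are attained with a constant regularization parameter, and the
third with geometrically decreasing step lengths.
\end{thm}

\begin{proof}
The lower bounds are Theorem \ref{thm:lower}. For the upper bounds, let $\tau$
be a small universal multiple of $\epsilon$, and let $\ell=d\log(8/\tau)$ and
$\kappa=\tau/\ell$. The set $\mathbb{B}_{\tau}(\xi)$ contains the Euclidean ball
of radius $\tau/2$ centered at $(1-\tau/2)\xi$, so Assumption \ref{as:cover}
holds. For small $c_{0}$ we also have $1/\tau\ge8\ell$. It suffices to reach
error $C\tau$ in each case.

\emph{The average.} This is the argument of \cite[Theorem 4.2]{WHZ}, applied to
the penalty $P$. Take $\gamma=\tau$ and $K=\lceil\ell/\tau^{2}\rceil$. Sum
(\ref{eq:P}) at $z=x^{*}$ and (\ref{eq:D}) over $k$, and use convexity in $x$,
to get
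\[
L_{\kappa}(\bar{x}_{K},\Lambda)-f^{*}\le\frac{2+B(\Lambda,\mu)}{\gamma K}+9\gamma,\qquad\forall\Lambda\in\V.
\]
With the measure that Lemma \ref{lem:penalty} provides at $\bar{x}_{K}$, this
gives $\err(\bar{x}_{K})\le19\tau$.

\emph{The last iterate with constant steps.} Take $\gamma=\kappa\tau^{2}$ and
$K=\lceil\ell^{2}/\tau^{5}\rceil$. Then $\kappa T\ge1/\tau$, and Theorem
\ref{thm:upper} applies with
\[
E^{2}\le\tau^{2}+\gamma^{2}\sum_{i\ge0}(1+\kappa\gamma i)^{-2}\le\tau^{2}+\gamma^{2}+\gamma/\kappa\le3\tau^{2}.
\]

\emph{The last iterate with decreasing steps.} Take
$K=\lceil\ell^{2}\log^{2}(1/\tau)/\tau^{4}\rceil$ and define $q$ by
$(1+q)^{K}=1+1/\tau$, so that $q\le4\log(1/\tau)/K$. Let
$\gamma_{k}=q(1+q)^{K-k-1}/\kappa$. Then $1+\kappa T_{k}=(1+q)^{K-k}$. Hence
$\kappa T=1/\tau$ and $\gamma_{0}\le2q/(\kappa\tau)\le1$. Theorem
\ref{thm:upper} applies with $E^{2}=\tau^{2}+Kq^{2}/\kappa^{2}\le17\tau^{2}$.
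\end{proof}

\section{Monte Carlo Integration}\label{sec:mc}

Algorithm 2 of \cite{WHZ} draws $N$ independent uniform indices once and uses
them at every step. It is the recursion (\ref{eq:primal})--(\ref{eq:dual}) with
$\mu$ equal to their empirical measure. In this section the schedule and the
instance are fixed before the sample is drawn.

\begin{thm}\label{thm:mc}
(i) Let $0<\epsilon\le10^{-5}$ and $N\ge1$. Suppose that on every instance the
chosen output has error at most $\epsilon$ with probability at least $1/2$. Then
the corresponding bounds of Theorem \ref{thm:lower} hold, and
$N\ge\frac12(4\epsilon)^{-d}$.

(ii) Let $0<\epsilon\le c_{0}/d^{2}$, $p\in(0,1)$, and
$N\ge(C/\epsilon)^{d}\big(d\log(1/\epsilon)+\log(1/p)\big)$. With probability at
least $1-p$, the three schedules in the proof of Theorem \ref{thm:main} make
their outputs $\epsilon$-accurate.
\end{thm}

\begin{proof}
(i) Among the instances used for Theorem \ref{thm:lower}, only that of Lemma
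\ref{lem:bump} depends on $\xi$. On the others, the primal iterates are the same
for every $\mu$. In Lemma \ref{lem:bump} take $\xi_{0}=0$. Its proof needs only
$\mu(\mathbb{B}_{\delta}(0))\le\delta^{d/2}/2$. By Markov's inequality this
fails with probability at most $2\delta^{d/2}<1/2$. So for some sample it holds
while the error is at most $\epsilon$. The conclusions of the lemma concern only
the schedule, and they follow from that sample.

If $N\delta^{d}<1/2$, then with probability greater than $1/2$ no sample lies
in $\mathbb{B}_{\delta}(0)$. On that event the iterates of the same instance
never move, and the error is $2\epsilon$.

(ii) Take a $\tau/2$-net of $\Xi$ with at most $(5/\tau)^{d}$ points. For each
net point $\xi$, the set $\mathbb{B}_{\tau/2}(\xi)$ has uniform measure at least
$(\tau/4)^{d}$. By Chernoff's inequality, its empirical measure is less than
$\frac12(\tau/4)^{d}$ with probability at most $\exp(-N(\tau/4)^{d}/8)$. A union
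bound shows that Assumption \ref{as:cover} holds with $\ell=d\log(8/\tau)$ with
probability at least $1-p$. The upper bounds in Theorem \ref{thm:main} use
nothing else about $\mu$.
\end{proof}

\begin{rem}
The sample size in \cite[Section 5]{WHZ} does not display $d$. By part (i), any
such bound that guarantees accuracy $\epsilon$ on the whole class must depend
exponentially on $d$ through its other parameters.
\end{rem}

\section{Proofs of Supporting Results}\label{sec:proofs}

Subsections \ref{sub:memory} and \ref{sub:drivers} construct the examples for
Theorem \ref{thm:lower}, with the constants (\ref{eq:constants}). Subsections
\ref{sub:onestep} and \ref{sub:cert} supply the lemmas for Theorem
\ref{thm:upper}, under Assumption \ref{as:cover}.

\subsection{The Memory of the Dual Variable}\label{sub:memory}

Define the \emph{memory} of a schedule by
\[
M_{0}\triangleq0,\qquad M_{k+1}\triangleq\frac{M_{k}+\gamma_{k}}{1+\gamma_{k}\kappa_{k}}\le M_{k}+\gamma_{k}.
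\]
Suppose that $g(x_{j},\xi)\le s+e_{j}$ for all $j<k$, where $s\in\R$ and
$e_{j}\ge0$. Since $c_{j}\ge0$, induction on (\ref{eq:dual}) gives
\begin{equation}\label{eq:weights}
\log\lambda_{k}(\xi)\le sM_{k}+\sum_{j<k}\gamma_{j}e_{j}.
\end{equation}
We first show that an accurate schedule has a long memory.

\begin{lem}\label{lem:bump}
(i) If a schedule makes $\bar{x}_{K}$ $\epsilon$-accurate, then $T>M$.

(ii) If it makes $x_{K}$ $\epsilon$-accurate, then some $k^{*}<K$ satisfies
$M_{k^{*}}>M$ and $T_{k^{*}+1}<2\delta$.
\end{lem}

\begin{proof}
By Fubini's theorem, the average of $\mu(\mathbb{B}_{\delta}(\xi))$ over uniform
$\xi\in\Xi$ is at most $\delta^{d}$. So there is $\xi_{0}\in\Xi$ with
$\mu(\mathbb{B}_{\delta}(\xi_{0}))\le\delta^{d/2}/2$. Take
\[
\X=[0,\delta],\qquad x_{0}=\delta,\qquad f(x)=-x,\qquad
g(x,\xi)=x\big(1-\|\xi-\xi_{0}\|/\delta\big)_{+}-\delta/2.
\]
This is an instance, with $x^{*}=\delta/2$, $\tilde{x}=0$, and
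$\alpha=\delta/2$. The point $x=\delta$ has error $\delta/2=2\epsilon$.

Since $g\le\delta/2$ on $\X\times\Xi$, (\ref{eq:weights}) gives
$\lambda_{k}\le\delta^{-d/2}$ whenever $M_{k}\le M$. At such a step
$\int\nabla_{x}g\,d\Lambda_{k}\le1/2$, so
\[
x_{k+1}\ge\min\{\delta,\ x_{k}+\gamma_{k}/2\}.
\]
If $M_{k}\le M$ for all $k<K$, every iterate equals $\delta$ and neither output
is accurate. As $M_{k}\le T$, this proves (i). For (ii), let $k^{*}<K$ be the
last index with $M_{k^{*}}>M$. If $T_{k^{*}+1}\ge2\delta$, the displayed
inequality gives $x_{K}=\delta$, a contradiction.
\end{proof}

Next we show that a long memory lets a moving iterate cross a constraint.

\begin{defn}\label{def:driver}
A \emph{driver} for a schedule consists of $\X$ and $f$ satisfying \textbf{A1}
and \textbf{A2}, a point $x_{0}\in\X$, and an affine function $\zeta$ with
$\|\nabla\zeta\|=1$, such that:

(D1) For each $x\in\X$ there is $x'\in\X$ with $\zeta(x')\le0$ and
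$f(x')\le f(x)+A\,\zeta(x)_{+}$.

(D2) Let $\varphi_{k}\ge0$ be any numbers that vanish whenever $T_{k}\ge H$.
Then the sequence
\begin{equation}\label{eq:forced}
x_{k+1}=\Pi_{\X}\big(x_{k}-\gamma_{k}\nabla f(x_{k})-\gamma_{k}\varphi_{k}\nabla\zeta\big)
\end{equation}
satisfies $\zeta(x_{k})\le0$ whenever $T_{k}\ge H$, satisfies
$\zeta(x_{k})\le AH$ for all $k$, and ends with
\[
\zeta(x_{K})\ge AH-\sum_{k<K}\gamma_{k}\varphi_{k}.
\]
\end{defn}

\begin{lem}\label{lem:overshoot}
A schedule that makes $x_{K}$ $\epsilon$-accurate has no driver.
\end{lem}

\begin{proof}
Suppose that it has one. Choose a smooth convex function $\chi$ that vanishes on
$(-\infty,0]$ and satisfies $0\le\chi'\le1$ and $t-\delta\le\chi(t)\le t_{+}$.
Set
\[
g(x,\xi)=\chi(\zeta(x))-8\delta.
\]
By (D1), $\X$ contains a point with $\zeta\le0$. So the problem is feasible, and
$|g|\le2$ on $\X\times\Xi$. An optimal point has $\zeta(x^{*})\le9\delta$.
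Applying (D1) to it gives $\tilde{x}$ with $g(\tilde{x},\cdot)=-8\delta$ and
$f(\tilde{x})-f^{*}\le9A\delta\le8\delta$. Thus we have an instance.

Its iterates obey (\ref{eq:forced}) with
$\varphi_{k}=\Lambda_{k}(\Xi)\chi'(\zeta(x_{k}))\in[0,2]$. The point $x_{k}$
depends only on $\varphi_{0},\dots,\varphi_{k-1}$. Hence induction and (D2) show
that $\zeta(x_{k})\le0$ and $\varphi_{k}=0$ as long as $T_{k}\ge H$, and (D2)
applies to the whole sequence. In particular, $g(x_{j},\cdot)=-8\delta$ when
$T_{j}\ge H$. The other steps have total length less than $H$ and satisfy
$g(x_{j},\cdot)\le-8\delta+32\delta$.

Let $k^{*}$ be given by Lemma \ref{lem:bump}(ii). If $k\le k^{*}$ and $T_{k}<H$,
then $M_{k}\ge M_{k^{*}}-H>M-H$. By (\ref{eq:weights}),
\[
\log\lambda_{k}\le-8\delta(M-H)+32\delta H=-4\delta M,
\]
so $\varphi_{k}\le\delta^{4d}$. The steps after $k^{*}$ have total length less
than $2\delta$. Using $d\log(1/\delta)\le\delta^{-d}$, we find
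\[
\sum_{k<K}\gamma_{k}\varphi_{k}\le H\delta^{4d}+4\delta\le5\delta.
\]
Now (D2) gives $\zeta(x_{K})\ge27\delta$. So
$g(x_{K},\cdot)\ge18\delta>\epsilon$, a contradiction.
\end{proof}

\subsection{Construction of the Objectives}\label{sub:drivers}

Several objectives below are first written as maxima of finitely many affine
functions whose gradients have norm at most one. To \emph{smooth} such a
function, we convolve it with a smooth symmetric probability density supported
in a ball of radius $\varrho$. The result satisfies \textbf{A2} and differs from
the maximum by at most $\varrho$. Its gradients lie in the convex hull of the
gradients of the pieces. Wherever one piece exceeds all others by more than
$2\varrho$, it has the value and the gradient of that piece.

\begin{lem}\label{lem:twocycle}
If a schedule with constant step length $\gamma$ makes $\bar{x}_{K}$
$\epsilon$-accurate, then $\gamma\le8\epsilon$.
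\end{lem}

\begin{proof}
Let $\beta=\min\{\gamma,1\}$, $\X=[0,\beta]$, $x_{0}=\beta$, and $g\equiv-1$.
Let $f$ be $|x-\beta/4|$ smoothed with $\varrho=\beta/8$. Assumption
\ref{as:slater} holds with $\tilde{x}=x^{*}$. The iterates alternate between
$\beta$ and $0$, so $\bar{x}_{K}\ge\beta/2$ and $f(\bar{x}_{K})\ge\beta/4$.
Since $f^{*}\le\beta/8$, accuracy requires $\beta\le8\epsilon<1$.
\end{proof}

\begin{lem}\label{lem:driver1}
If $T\le U$, there is a driver with $m=1$.
\end{lem}

\begin{proof}
Take $\X=[-1,1]$, $f(x)=-Ax$, $\zeta(x)=x$, and $x_{0}=A(H-T)$. For (D1), use
$x'=\min\{x,0\}$. All the numbers $A(H-T_{k})$ lie in $[-1/2,32\delta]\subset\X$.
Induction on (\ref{eq:forced}) therefore gives
\[
A(H-T_{k})-\sum_{j<k}\gamma_{j}\varphi_{j}\le x_{k}\le A(H-T_{k}),
\]
which implies (D2).
\end{proof}

In the next example the iterate is nearly at rest until the final window. It
then starts to oscillate in one coordinate, and the oscillation exposes a slope
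in the other.

\begin{lem}\label{lem:driver2}
If $T>U$ and the step length is a constant $\gamma$ with
$\min\{\gamma,1\}\ge16A^{2}H$, there is a driver with $m=2$.
\end{lem}

\begin{proof}
Let $\beta=\min\{\gamma,1\}/4$, so that $A^{2}H\le\beta/4$. Let $n<K$ be the last
index with $T_{n}\ge H$. For small $\eta>0$, put
$\eta'=(\frac12+\eta)(n+\frac12)\gamma\eta$. Write $x=(w,u)$ and take
\begin{gather*}
\X=[-\beta,\beta]\times[0,AH],\qquad x_{0}=(\gamma\eta,0),\qquad\zeta(x)=u,\\
f(x)=\max\big\{-\eta w,\ \tfrac12w-Au-\eta',\ -\tfrac12w-Au-\eta'\big\}.
\end{gather*}
Choose $\eta\le1/16$ so small that $(n+1)\gamma\eta\le\beta$ and
$\eta'\le\beta/8$.

For $k\le n$ we have $\varphi_{k}=0$, and $x_{k}=((k+1)\gamma\eta,0)$ by
induction. Indeed, by the choice of $\eta'$, the first piece is the unique
maximum at these points for $k<n$, and the second is the unique maximum for
$k=n$. Since $\gamma/2\ge2\beta$, step $n$ sends $w$ to $-\beta$.

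At any point of $\X$ with $|w|=\beta$,
\[
\tfrac12|w|-Au-\eta'\ge\beta/8\ge\eta\beta+\beta/16.
\]
So from then on $w$ alternates between $-\beta$ and $\beta$, whatever the
$\varphi_{k}$ are. The margins by which the active pieces win are bounded below
independently of the $\varphi_{k}$. We can therefore smooth $f$ without changing
any of these trajectories.

For $k\ge n$, $u_{k+1}$ is the projection of $u_{k}+\gamma(A-\varphi_{k})$ onto
$[0,AH]$. Starting from $u_{n}=0\ge A(H-T_{n})$, induction gives
$u_{k}\ge A(H-T_{k})-\gamma\sum_{j<k}\varphi_{j}$. This proves (D2). Since
$|\partial f/\partial u|\le A$, (D1) holds with $x'=(w,0)$.
\end{proof}

For a general schedule we give each step its own pair of coordinates. Step $j$
displaces $w_{j}$, and the slow return of $w_{j}$ carries $u_{j}$ forward until
the run ends. The resulting velocities are orthogonal, so their squares add.

\begin{lem}\label{lem:driver3}
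If $T>U$ and the vector $a$ in (\ref{eq:clamp}) satisfies $\|a\|\ge10A$, there
is a driver with $m=2K$.
\end{lem}

\begin{proof}
Let $v=Aa/\|a\|$, so that $\|v\|=A$ and $0\le v_{j}\le a_{j}/10$. If $v_{j}>0$,
then $T_{j}>H$ and $T_{j+1}<U$, and hence
\begin{equation}\label{eq:between}
T_{j+1}<S_{j}\le T_{j}.
\end{equation}
For small $\eta>0$, define
\[
W_{j}=3v_{j}S_{j}+\eta,\qquad b_{j}=W_{j}/\gamma_{j},\qquad
b_{j}'=v_{j}(S_{j}-T_{j+1})/\gamma_{j}.
\]
By (\ref{eq:between}), $0\le b_{j}'\le v_{j}$. Since
$v_{j}S_{j}\le(S_{j}-S_{j+1})/10\le\gamma_{j}/10$, we have $b_{j}\le1/2$ for
small $\eta$.

The coordinates of $x$ are $(w_{j},u_{j})$ for $0\le j<K$. Take $x_{0}=0$ and
\[
\X=\prod_{j<K}\big([0,W_{j}]\times[0,v_{j}S_{j}]\big),\qquad
\zeta(x)=\frac{1}{A}\sum_{j<K}v_{j}\big(u_{j}-v_{j}(S_{j}-H)\big).
\]
As $\eta\to0$, the squared diameter of $\X$ tends to
$10\sum_{j}v_{j}^{2}S_{j}^{2}\le10A^{2}U^{2}<4$. So \textbf{A1} holds for small
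$\eta$. Put $\eta'=\eta^{2}/((K+1)\max_{j}\gamma_{j})$, and let
$f=\max_{k<K}f_{k}$, where
\[
f_{k}(x)=\sum_{j<k}v_{j}(w_{j}-u_{j})-b_{k}w_{k}-b_{k}'u_{k}-k\eta'.
\]
Each piece has $\|\nabla f_{k}\|^{2}\le2A^{2}+1/4\le1$.

We claim that the iterate $x_{k}$ of (\ref{eq:forced}) has $w_{j}=u_{j}=0$ for
$j\ge k$, and that for $j<k$ it has
\begin{equation}\label{eq:invariant}
w_{j}=W_{j}-v_{j}(T_{j+1}-T_{k}),\qquad
v_{j}(S_{j}-T_{k})-\frac{v_{j}}{A}\sum_{i<k}\gamma_{i}\varphi_{i}\le u_{j}\le v_{j}(S_{j}-T_{k}).
\end{equation}
The claim holds at $k=0$. Assume it at some $k<K$. By (\ref{eq:between}),
$w_{j}\ge2v_{j}S_{j}+\eta\ge u_{j}+\eta$ for $j<k$. Therefore
\begin{align*}
f_{k}(x_{k})-f_{i}(x_{k})&=(i-k)\eta'\ge\eta'&&\text{for }i>k,\\
f_{k}(x_{k})-f_{i}(x_{k})&\ge b_{i}w_{i}-K\eta'\ge\eta^{2}/\gamma_{i}-K\eta'\ge\eta'&&\text{for }i<k.
\end{align*}
So $\nabla f(x_{k})=\nabla f_{k}$, and this remains true after we smooth $f$ with
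$\varrho<\eta'/2$. The projection acts on each coordinate separately, and step
$k$ has the following effects.
\begin{itemize}
\item For $j<k$, it subtracts $\gamma_{k}v_{j}$ from $w_{j}$, which stays in
$[0,W_{j}]$. It adds $\gamma_{k}v_{j}(1-\varphi_{k}/A)$ to $u_{j}$ before
projection.
\item It moves $w_{k}$ to $W_{k}$. It moves $u_{k}$ to
$v_{k}(S_{k}-T_{k+1})-\gamma_{k}\varphi_{k}v_{k}/A$ before projection.
\item For $j>k$, it leaves $w_{j}=0$, and the projection returns $u_{j}$ to $0$.
\end{itemize}
For $j\le k$, the value of $u_{j}$ before projection is at most
$v_{j}(S_{j}-T_{k+1})$, which lies in $[0,v_{j}S_{j}]$. The projection preserves
this upper bound and does not decrease $u_{j}$. This proves the claim at $k+1$.

If $T_{k}\ge H$, the claim gives $u_{j}\le v_{j}(S_{j}-H)$ for every $j$, so
$\zeta(x_{k})\le0$. The bound $\zeta\le AH$ holds on all of $\X$. At $k=K$,
(\ref{eq:invariant}) and $\|v\|=A$ give
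$\zeta(x_{K})\ge AH-\sum_{i}\gamma_{i}\varphi_{i}$. This proves (D2).

For (D1), we may assume $\zeta(x)>0$. Since $\zeta\le0$ when $u=0$, we can scale
$u$ down to obtain $x'=(w,u')\in\X$ with $\zeta(x')=0$. As
$-v_{j}\le\partial f/\partial u_{j}\le0$ everywhere,
$f(x')-f(x)\le\sum_{j}v_{j}(u_{j}-u_{j}')=A\zeta(x)$.
\end{proof}

\subsection{Convex-Concave Analysis}\label{sub:onestep}

The two lemmas here are versions of standard estimates; compare
\cite[Sections 6.3 and 6.4]{WHZ}. We keep the factor $1+\gamma_{k}\kappa$ in
(\ref{eq:D}), which is discarded in the analysis of the average, because it
allows certificates to favor recent iterates.

\begin{lem}\label{lem:penalty}
For each $x\in\X$, we have $0\le\err(x)\le P(x)-f^{*}$, and there is
$\Lambda\in\V$ with $B(\Lambda,\mu)\le3\ell$ and
$L_{\kappa}(x,\Lambda)\ge P(x)-5\tau$. In particular, $P-5\tau\le F\le P$ on
$\X$.
\end{lem}

\begin{proof}
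Let $\nu=(\max_{\xi}g(x,\xi))_{+}$. The point
$(\alpha x+\nu\tilde{x})/(\alpha+\nu)$ is feasible, so
$\alpha(f(x)-f^{*})+\nu(f(\tilde{x})-f^{*})\ge0$. By Assumption
\ref{as:slater}, $f(x)-f^{*}\ge-\nu$. Hence
$P(x)-f^{*}\ge\max\{f(x)-f^{*},\nu\}\ge\err(x)$. Also $\err(x)\ge0$, since $x$ is
either infeasible or has $f(x)\ge f^{*}$.

If $\nu=0$, take $\Lambda=0$, for which $B(\Lambda,\mu)=1$. Otherwise let $\xi$
maximize $g(x,\cdot)$, and let $\Lambda$ be twice the conditional law of $\mu$ on
$\mathbb{B}_{\tau}(\xi)$. Then $B(\Lambda,\mu)\le2\ell+2\log2-1\le3\ell$, and
$L(x,\Lambda)\ge P(x)-2\tau$ by \textbf{A5}. In both cases the claim follows from
$\kappa\ell=\tau$. The bound $F\le P$ holds because $B\ge0$.
\end{proof}

\begin{lem}\label{lem:onestep}
For all $k<K$, $z\in\X$, and $\Lambda\in\V$,
\begin{align}
\gamma_{k}\big(r_{k}-F(z)\big)&\le\tfrac12\|x_{k}-z\|^{2}-\tfrac12\|x_{k+1}-z\|^{2}+9\gamma_{k}^{2},\label{eq:P}\\
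\gamma_{k}\big(L_{\kappa}(x_{k},\Lambda)-r_{k}\big)&\le B(\Lambda,\Lambda_{k})-(1+\gamma_{k}\kappa)B(\Lambda,\Lambda_{k+1}).\label{eq:D}
\end{align}
\end{lem}

\begin{proof}
We have $\|\nabla_{x}L(x_{k},\Lambda_{k})\|\le3$. Convexity and nonexpansiveness
of the projection give
\[
\gamma_{k}\big(L(x_{k},\Lambda_{k})-L(z,\Lambda_{k})\big)\le\tfrac12\|x_{k}-z\|^{2}-\tfrac12\|x_{k+1}-z\|^{2}+\tfrac92\gamma_{k}^{2}.
\]
Let $s=\|\Lambda_{k+1}-\Lambda_{k}\|_{TV}$. From
$F(z)\ge L_{\kappa}(z,\Lambda_{k+1})$, $|g(x_{k},\cdot)-g(z,\cdot)|\le2$, and
(\ref{eq:pinsker}), we get
\[
r_{k}-F(z)\le L(x_{k},\Lambda_{k})-L(z,\Lambda_{k})+2s-s^{2}/(4\gamma_{k}).
\]
The last two terms sum to at most $4\gamma_{k}$, which proves (\ref{eq:P}).

For (\ref{eq:D}), consider
\[
J(\Lambda)=\gamma_{k}L_{\kappa}(x_{k},\Lambda)-B(\Lambda,\Lambda_{k})+(1+\gamma_{k}\kappa)B(\Lambda,\Lambda_{k+1}).
\]
On expanding $B$, the entropy and mass terms of $\Lambda$ cancel. Up to a
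constant independent of $\Lambda$, what remains is
\[
\int\big(\gamma_{k}g(x_{k},\cdot)+\log\lambda_{k}-(1+\gamma_{k}\kappa)\log\lambda_{k+1}\big)\,d\Lambda
=(1+\gamma_{k}\kappa)\,c_{k}\,\Lambda(\Xi).
\]
Either $c_{k}=0$ or $\Lambda_{k+1}(\Xi)=2$. In both cases
$J(\Lambda)\le J(\Lambda_{k+1})=\gamma_{k}r_{k}$, which is (\ref{eq:D}).
\end{proof}

\subsection{Certificates}\label{sub:cert}

\begin{lem}\label{lem:cert}
The pair $(x^{*},f^{*})$ is a $(1/\kappa)$-certificate at step $0$. If $(y,R)$ is
an $h$-certificate at step $k<K$, then
\[
\Big(\frac{hy+\gamma_{k}x_{k}}{h+\gamma_{k}},\ \frac{hR+\gamma_{k}r_{k}}{h+\gamma_{k}}\Big)
\]
is an $h'$-certificate at step $k+1$ for every
$h'\ge(h+\gamma_{k})/(1+\gamma_{k}\kappa)$.
\end{lem}

\begin{proof}
Since $\Lambda_{0}=\mu$, the first claim says that $L(x^{*},\Lambda)\le f^{*}$,
which holds by feasibility. For the second, multiply the certificate inequality
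by $h$ and add (\ref{eq:D}) to get
\[
hL_{\kappa}(y,\Lambda)+\gamma_{k}L_{\kappa}(x_{k},\Lambda)+(1+\gamma_{k}\kappa)B(\Lambda,\Lambda_{k+1})\le hR+\gamma_{k}r_{k}.
\]
Now divide by $h+\gamma_{k}$ and use convexity of $L_{\kappa}(\cdot,\Lambda)$.
\end{proof}

\begin{lem}\label{lem:warm}
Under the hypotheses of Theorem \ref{thm:upper}, let $n$ be the first index with
$T-T_{n}\ge T/4$, and let $G=\sum_{k<n}\gamma_{k}^{2}$. There is a
$(3T/8+1/\kappa)$-certificate $(y_{n},R_{n})$ at step $n$ that satisfies
(\ref{eq:warm}).
\end{lem}

\begin{proof}
Define
\[
p_{k}=\frac{1}{\kappa}+\sum_{j<k}\gamma_{j},\qquad Q_{k}=\frac{1}{\kappa^{2}}+\sum_{j<k}\gamma_{j}p_{j}.
\]
Since $\gamma_{k}\le1\le p_{k}$, the increment $p_{k+1}^{2}-p_{k}^{2}$ lies
between $2\gamma_{k}p_{k}$ and $3\gamma_{k}p_{k}$. So
$p_{k}^{2}/3\le Q_{k}\le p_{k}^{2}$. Also
$p_{k+1}\le p_{k}(1+\gamma_{k}\kappa)$, which gives
\[
\frac{Q_{k}/p_{k}+\gamma_{k}}{1+\gamma_{k}\kappa}\le\frac{Q_{k+1}}{p_{k+1}}.
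\]
Starting from $(x^{*},f^{*})$, Lemma \ref{lem:cert} therefore produces a
$(Q_{n}/p_{n})$-certificate $(y_{n},R_{n})$ at step $n$ with
\[
Q_{n}R_{n}=f^{*}/\kappa^{2}+\sum_{k<n}p_{k}\gamma_{k}r_{k}.
\]
As $T\ge8$, we have $Q_{n}/p_{n}\le p_{n}\le T/4+1+1/\kappa\le3T/8+1/\kappa$.

Fix $z\in\X$. Lemma \ref{lem:penalty} gives $f^{*}-F(z)\le5\tau=5\kappa\ell$.
Multiply (\ref{eq:P}) by $p_{k}$ and sum over $k<n$. The $p_{k}$ increase and
$\frac12\|x_{k}-z\|^{2}\le2$, so summation by parts bounds the distance terms by
$2p_{n}$. Thus
\[
Q_{n}\big(R_{n}-F(z)\big)\le5\ell/\kappa+2p_{n}+9p_{n}G.
\]
Since $p_{n}\ge T/4\ge2\ell/\kappa$, the right side is at most $9p_{n}(1+G)$.
Dividing by $Q_{n}\ge p_{n}^{2}/3$ gives
$R_{n}-F(z)\le27(1+G)/p_{n}\le108(1+G)/T$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On the normalized class studied here, the iteration bound of \cite{WHZ} for the
averaged iterate has the best order that a constant step length allows. The last
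iterate also has a uniform guarantee, but even under the best schedule its cost
exceeds the square of the cost of the average in order of magnitude.

These are bounds for one family of algorithms, and they are not oracle lower
bounds for SIP. They do not cover adaptive step lengths or unrelated primal and
dual step lengths. Our examples also use large curvature, which the assumptions
of \cite{WHZ} permit. They are therefore consistent with the experiment in that
paper, whose objective is a strongly convex quadratic. We leave open the exact
last-iterate complexity when the gradients in $x$ have a fixed Lipschitz
constant.

\begin{thebibliography}{99}
\bibitem{BP} J. P. Bailey and G. Piliouras. Multiplicative weights update in
zero-sum games. \emph{ACM Conference on Economics and Computation}, 2018.
\bibitem{Cai} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo,
and W. Zheng. Fast last-iterate convergence of learning in games requires
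forgetful algorithms. \emph{NeurIPS}, 2024.
\bibitem{DWZR} D. Ding, C.-Y. Wei, K. Zhang, and A. Ribeiro. Last-iterate
convergent policy gradient primal-dual methods for constrained MDPs.
\emph{NeurIPS}, 2023.
\bibitem{HLPR} N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses
for non-smooth stochastic gradient descent. \emph{COLT}, 2019.
\bibitem{HK} R. Hettich and K. O. Kortanek. Semi-infinite programming: theory,
methods, and applications. \emph{SIAM Review}, 35:380--429, 1993.
\bibitem{JNN} P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of
SGD information theoretically optimal. \emph{COLT}, 2019.
\bibitem{Laz} J. Lazarsfeld, A. Barakat, G. Piliouras, A. Varvitsiotis, and
A. Wibisono. When and why is optimistic multiplicative weights slow? The geometry
of energy dissipation. arXiv:2605.13242, 2026.
\bibitem{MM} O.-A. Maillard and R. Munos. Online learning in adversarial
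Lipschitz environments. \emph{ECML PKDD}, 2010.
\bibitem{NO} A. Nedi\'c and A. Ozdaglar. Subgradient methods for saddle-point
problems. \emph{Journal of Optimization Theory and Applications}, 142:205--228,
2009.
\bibitem{SZ} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth
optimization: convergence results and optimal averaging schemes. \emph{ICML},
2013.
\bibitem{TN} A. Terenin and J. Negrea. Bayesian algorithms for adversarial online
learning: from finite to infinite action spaces. arXiv:2502.14790, 2025.
\bibitem{TB} D. Thilakasiri and D. Boob. First-order methods for variational
inequality problems with semi-infinite constraints. arXiv:2610.33329, 2026.
\bibitem{WHZ} B. Wei, W. B. Haskell, and S. Zhao. An inexact primal-dual algorithm
for semi-infinite programming. arXiv:1803.10898, 2018.
\bibitem{WHZ2} B. Wei, W. B. Haskell, and S. Zhao. Corporative stochastic
approximation with random constraint sampling for semi-infinite programming.
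arXiv:1812.09017, 2018.
\bibitem{YLY} Y. Yao, Q. Lin, and T. Yang. Deterministic and stochastic
accelerated gradient method for convex semi-infinite optimization.
arXiv:2310.10993, 2023.
\bibitem{ZG} M. Zamani and F. Glineur. Exact convergence rate of the last iterate
in subgradient methods. arXiv:2307.11134, 2023.
\end{thebibliography}

\end{document}
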